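# The Largest Component of a Contractive Self-Exciting Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A growing network can be modeled as a path dependent marked Hawkes process, whose stability follows from a contraction condition on the influence of a single update. We determine how large a connected component this condition permits. Suppose that the network starts empty, that updates have bounded size and weight, and that each attaches to at most $B$ existing nodes. If influence at lag $u$ is at most $A(1+u)^{-s}$ with $s>2$, then under contraction the largest component at time $T$ almost surely has $O((\log T)^{\Delta})$ nodes, where
$$\Delta=\max\{1,\ \log B/\log s\}.$$
For every $s>2$ and $B\ge1$ we construct a model that attains this order. For $s=2$ and $B=2$ we construct one with a component of size linear in $T$. Both constructions allow an arbitrarily small contraction constant.

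## 1 Introduction

Contact, friendship and collaboration networks grow in bursts, and most of their nodes usually end up in one connected component. Self-exciting point processes (Hawkes 1971) are a standard description of the bursts. This paper asks whether their stability theory is compatible with the connectivity.

Clark, Kresin & Jones-Todd (2025), henceforth CKJ, represent network growth as a marked point process whose marks are the nodes and edges added. Adapting Brémaud & Massoulié (1996), they prove existence, uniqueness and at most linear expected growth when the influence of one update has an envelope of integral less than one. They recommend aging and saturation as ways to meet this condition. Their results control the number of nodes and edges, and leave open which graphs can arise.

For bounded updates and envelopes of order $u^{-s}$ with $s>2$, we show that a network started empty must stay fragmented, and we find the exact order of the largest attainable component. It is $\log T$ when an update attaches to $B\le s$ old nodes, and $(\log T)^{\log B/\log s}$ when $B>s$. The upper bound holds for every baseline rate and every contraction constant below one. It also gives a lower bound on the memory that a better connected model must have.

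Earlier work on Hawkes processes provides exponential moments for counts (Reynaud-Bouret & Roy 2007), regeneration times (Graham 2021), and a percolation theory for event times that lie close together (Notarmuzi et al. 2021). These results do not concern a graph carried by the marks. Adaptive rules for merging components are studied as Achlioptas processes (Riordan & Warnke 2015), where there is no restriction on the age of the nodes joined.

The closest earlier work is on one-dimensional long-range percolation, in which sites at distance $u$ are joined independently with probability of order $u^{-s}$. An infinite cluster is impossible for $s>2$ (Schulman 1983) and possible for $s\le2$ (Newman & Schulman 1986; see also Aizenman & Newman 1986 and Duminil-Copin et al. 2024). Recent extensions treat irregular couplings (Hartarsky et al. 2026, Wang et al. 2026) and a particular dependent model (Gracar & Lees 2026). Our borderline $s=2$ comes from this literature. However, independent percolation with $s>2$ has exponential cluster-size tails (Aizenman & Newman 1984, Aizenman & Barsky 1987), so its largest cluster is logarithmic. A path dependent intensity can look for rare large components and join several at once. To our knowledge, the resulting exponent and the bound over all contractive intensities are new.

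Section 2 gives the assumptions, Section 3 constructs the examples, and Section 4 states the results. The upper bound is proved in Appendix A and the lower bounds in Appendix B.

## 2 Network Point Process Setup

### 2.1 Updates and histories

We use the framework of CKJ, with the numbering of their March 2026 version. Let $\mathcal V$ be a countably infinite set of node labels and $\mathcal E$ its set of unordered pairs. A *mark* is a finite nonempty set $m\subset\mathcal V\cup\mathcal E$. Write $V(m)$ for the nodes of $m$ together with the endpoints of its edges. The elements of $V(m)\setminus m$ are the *anchors* of $m$: the old nodes to which it attaches.

A *history* $\eta$ is an integer-valued measure on pairs $(u,m)$ with $u\geq0$, finite on bounded time intervals. Its atoms are called updates, and $\eta_t$ is its restriction to times before $t$. The initial graph is empty. The graph of $\eta_t$ has node set $\bigcup V(m)$ and edge set $\bigcup(m\cap\mathcal E)$, the unions running over its updates.

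A mark is *admissible* if none of its elements is in this graph and all its anchors are. A *model* is an intensity $\lambda(t,m\mid\eta_t)$, defined for all histories, that vanishes on inadmissible marks.

### 2.2 Contraction and one-event influence

Fix a weight function $w\ge1$ on marks. The standard choice is $w(m)=1+|m|$.

**Assumption 2.1 (Bounded baseline and contraction).** For all $t$, $\sum_m w(m)\lambda(t,m\mid\mathbf 0)\le\mu$, where $\mathbf 0$ is the empty history. There is a measurable $h\ge0$ with $\rho:=\|h\|_1<1$ such that, for all $t,\eta,\eta'$,
$$\sum_m w(m)\,|\lambda(t,m\mid\eta_t)-\lambda(t,m\mid\eta'_t)|\le\int h(t-u)\,w(m)\,|\eta_t-\eta'_t|(du,dm).\tag{1}$$

These are Assumptions 4.2 and 4.3 of CKJ. By their Theorem 4.5, they define a unique non-explosive marked point process $N$. We write $N_g$ for its ground process and $\lambda(t,m)$ for its intensity. Let $L_T$ be the number of nodes in the largest component at time $T$.

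**Assumption 2.2 (Bounded updates).** Every mark that can have positive intensity satisfies $|V(m)|\le W$ and $w(m)\le W$, and has at most $B$ anchors, where $B\ge1$ is an integer.

For the standard weight, this is the bounded update assumption of CKJ with the number of anchors recorded separately.

**Assumption 2.3 (Decay).** $h(u)\le A(1+u)^{-s}$ for all $u$.

The *one-event influence* $\alpha_w(u)$ is the supremum of the left side of (1), divided by $w(m_0)$, over all $t\geq u$ and all pairs of histories that differ by one update $(t-u,m_0)$. Changing updates one at a time shows that (1) holds exactly when $\alpha_w\le h$ on $(0,\infty)$ (CKJ, Lemma 4.10).

**Lemma 2.4 (Rate bounds).** *Under Assumptions 2.1–2.3,*
$$\sum_m w(m)\lambda(t,m)\le\bar\lambda(t):=\mu+\int_{u<t}h(t-u)\,w(m)\,N(du,dm).\tag{2}$$
*Let $F$ be a set of updates before $t$ that shares no node with the other updates before $t$. The total intensity at time $t$ of marks sharing a node with $F$ is at most*
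$$AW\sum_{(u,m)\in F}(1+t-u)^{-s}.\tag{3}$$

Thus the rate at which a component is extended is limited by the influence of its own updates.

## 3 Circuit induced models

An example must satisfy (1) on all histories, including unrealizable ones. Adding an update with mark $m$ makes $m$ inadmissible, so $\alpha_w(u)\ge\lambda(t,m\mid\mathbf 0)$ for all $t\ge u$. A nonzero baseline therefore cannot be constant in time. The following construction draws new labels from large pools that change with time. Throughout this section, $w(m)=1+|m|$ and $h(u)=A(1+u)^{-s}$ with $0<A<s-1$.

**Definition 3.1 (Circuit).** A circuit is a countable set of *gates*. Each gate $g$ has a bounded time window $I_g$, a rate $r_g$, a size $k_g\ge1$, and $b_g\ge0$ disjoint *inputs*. An input is a finite set of gates whose windows precede $I_g$. We say that $g$ *feeds* $g'$ if it belongs to an input of $g'$. Only finitely many windows meet any bounded interval.

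Put $w_g=2k_g+b_g$. Give $g$ a pool of $P_g\ge4w_gr_g/h(\sup I_g)$ paths, each with $k_g$ nodes, one of which is its *head*. All paths in all pools have disjoint node sets. An update $(u,m)$ *fires* $g$ if $u\in I_g$ and $m\cap\mathcal V$ is the node set of a path in the pool of $g$.

An input is *available* in a history if some update fires one of its gates. Its *representative* is then the least head used by such an update, in a fixed enumeration of $\mathcal V$.

Suppose that $t\in I_g$ and all inputs of $g$ are available in $\eta_t$. For each path in its pool with no node yet present, form the mark consisting of that path and the edges from its head to the $b_g$ representatives. This mark has weight $w_g$, and we give it intensity $r_g/P_g$. All other marks have intensity zero.

**Lemma 3.2 (Realization).** *Suppose that $\sum_{g:\,b_g=0}w_gr_g\mathbf 1_{I_g}(t)\le\mu$ for all $t$, and that*
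$$4\sum_{g':\ g\text{ feeds }g'}w_{g'}r_{g'}\mathbf 1_{I_{g'}}(t)\le k_g\,h(t-u)\qquad\text{for all }g,\ u\in I_g,\ t>u.\tag{4}$$
*Then the circuit defines a model satisfying Assumption 2.1. The set of gates that fire has the following law. Each gate is enabled independently with probability $1-e^{-r_g|I_g|}$, and it fires exactly when it is enabled and each of its inputs contains a gate that fires.*

**Example 1 (Hierarchical merging).** All gates have size one. Put
$$a=\frac{A}{4(B+2)^{s+1}},\qquad \pi_0=1-e^{-\mu/2},\qquad \Gamma=\frac{\mu}{2\pi_0^B(1-e^{-a})},$$
$$R_0=1,\qquad R_{j+1}=(B+1)\lceil\Gamma R_j^{s-1}\rceil R_j.$$
A *$j$-slot* is an interval $[iR_j,(i+1)R_j)$ with integer $i\ge0$. Each $0$-slot is the window of a level-$0$ gate with rate $\mu/2$ and no inputs.

Partition time into *$j$-frames* of $B+1$ consecutive $j$-slots. Each $j$-frame has one gate of level $j+1$, with rate $aR_j^{-s}$ and with the last slot as its window. Each of the first $B$ slots supplies one input, namely the set of level-$j$ gates in that slot.

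**Example 2 (Chains).** All gates have size one. For each integer $i\ge0$, the gate $g_i$ has window $[i,i+1)$, rate $\mu/2$ and no inputs. For $i\ge1$, the gate $g_i'$ has the same window and rate $3^{-s}A/12$. Its single input consists of the gates with window $[i-1,i)$.

**Example 3 (Inverse-square memory).** Let $s=2$, $\beta>0$, $k=\lceil256\beta/A\rceil$ and $\mu=2k\beta$. For $i\ge0$, the gate $g_i$ has window $[i,i+1)$, rate $\beta$, size $k$ and no inputs. For $i<j$, the gate $g_{ij}$ has window $[j+1,j+2)$, rate $\beta(j-i)^{-2}$, size one, and inputs $\{g_i\}$ and $\{g_j\}$.

## 4 Component sizes under contraction

Recall that $\Delta=\max\{1,\log B/\log s\}$.

**Theorem 4.1 (Fragmentation).** *Suppose that Assumptions 2.1–2.3 hold with $s>2$. There are $c,C>0$, depending only on $\mu,\rho,A,s,W,B$, such that*
$$\mathbb P(L_T\ge n)\le CT\exp(-cn^{1/\Delta})\qquad\text{for all }T,n\ge1.$$
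*Consequently $\limsup_{T\to\infty}L_T/(\log T)^\Delta<\infty$ almost surely.*

**Theorem 4.2 (Matching lower bound).** *Let $s>2$, $B\ge1$, $\mu>0$ and $0<A<s-1$. There is a model satisfying Assumptions 2.1–2.3 with the standard weight, in which every update adds one node joined to at most $B$ old nodes, and*
$$\liminf_{T\to\infty}L_T/(\log T)^\Delta>0\quad\text{almost surely}.$$

Example 1 explains the exponent. Suppose components of size $n$ appear about once in every $R$ units of time. Joining $B$ of them takes one update that reaches back a time of order $R$, and the envelope allows this with probability of order $R^{1-s}$. Components of size $Bn$ then appear about once in every $R^s$ units.

The proof of Theorem 4.1 must exclude every other strategy, including unbalanced mergers at unequal lags. We record mergers in a forest and assign scores to its subtrees. A supermartingale argument shows that large scores are exponentially unlikely. A deterministic argument then finds, for every component of size $n$, a subtree with score at least of order $n^{1/\Delta}$.

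For $B\ge2$, the hypothesis $s>2$ cannot be weakened to $s\geq2$.

**Proposition 4.3 (A giant component at $s=2$).** *For every $0<A<1$ there are $\mu$, $W$ and a model satisfying Assumptions 2.1–2.3 with the standard weight and $s=B=2$, such that $\liminf_{T\to\infty}L_T/T>0$ almost surely.*

**Corollary 4.4 (Lower bound on one-event influence).** *Suppose that Assumptions 2.1 and 2.2 hold with $h$ bounded. Let $a\ge1$, and suppose that $\limsup_T L_T/(\log T)^a=\infty$ with positive probability. Then*
$$\limsup_{u\to\infty}u^s\alpha_w(u)=\infty\qquad\text{for every }s>2\text{ with }s\ge B^{1/a}.$$

## 5 Discussion

With bounded updates and an empty initial graph, an exponentially decaying contraction envelope forces $L_T=O(\log T)$. In this setting, no choice of motif statistics, saturating links or bounded weights gives both such an envelope and a giant component. The preferential attachment and change statistic models of CKJ are not affected as stochastic processes, because CKJ prove them well posed by a separate marking argument.

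The proof of Theorem 4.1 uses (1) only through non-explosion and Lemma 2.4. It therefore also covers non-explosive models that satisfy (2) and (3) but violate (1), for instance because they label nodes consecutively.

Our examples are inhomogeneous in time, and we have not tried to make their unlabeled dynamics stationary. We also leave open the maximal order of $L_T$ for $s\le2$ at parameter values where no giant component can occur.

## References

Aizenman, M. & Barsky, D. J. (1987), Sharpness of the phase transition in percolation models, *Comm. Math. Phys.* 108.

Aizenman, M. & Newman, C. M. (1984), Tree graph inequalities and critical behavior in percolation models, *J. Stat. Phys.* 36.

Aizenman, M. & Newman, C. M. (1986), Discontinuity of the percolation density in one dimensional $1/|x-y|^2$ percolation models, *Comm. Math. Phys.* 107.

Biskup, M. (2004), On the scaling of the chemical distance in long-range percolation models, *Ann. Probab.* 32.

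Brémaud, P. & Massoulié, L. (1996), Stability of nonlinear Hawkes processes, *Ann. Probab.* 24.

Clark, D. A., Kresin, C. J. & Jones-Todd, C. M. (2025), A general marked point process framework for self-exciting network evolution, arXiv:2505.22659.

Duminil-Copin, H., Garban, C. & Tassion, V. (2024), Long-range models in 1D revisited, *Ann. Inst. H. Poincaré Probab. Statist.* 60; arXiv:2011.04642.

Gracar, P. & Lees, B. (2026), Rainbow percolation, arXiv:2608.12954.

Graham, C. (2021), Regenerative properties of the linear Hawkes process with unbounded memory, *Ann. Appl. Probab.* 31.

Hartarsky, I., Severo, F. & Teixeira, A. (2026), Weighted isoperimetry implies percolation, arXiv:2609.07768.

Hawkes, A. G. (1971), Spectra of some self-exciting and mutually exciting point processes, *Biometrika* 58.

Moser, R. A. & Tardos, G. (2010), A constructive proof of the general Lovász local lemma, *J. ACM* 57.

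Newman, C. M. & Schulman, L. S. (1986), One dimensional $1/|j-i|^s$ percolation models: the existence of a transition for $s\le2$, *Comm. Math. Phys.* 104.

Notarmuzi, D. et al. (2021), Percolation theory of self-exciting temporal processes, arXiv:2102.02897.

Reynaud-Bouret, P. & Roy, E. (2007), Some non asymptotic tail estimates for Hawkes processes, *Bull. Belg. Math. Soc. Simon Stevin* 13.

Riordan, O. & Warnke, L. (2015), The evolution of subcritical Achlioptas processes, *Random Structures Algorithms* 47.

Schulman, L. S. (1983), Long range percolation in one dimension, *J. Phys. A* 16.

Wang, Q., Li, Z., Chen, K. & Yao, Z. (2026), Onset of ferromagnetic order in Ising chains, arXiv:2611.41391.

## Appendix A. Fragmentation

Put
$$p=s/2>1,\qquad \kappa=\min\{1,(p-1)/2\},\qquad \gamma=1/\Delta.$$
Unless stated otherwise, constants depend only on $\mu,\rho,A,s,W,B$.

### A.1 Rate bounds and exponential moments

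*Proof of Lemma 2.4.* Taking $\eta'=\mathbf 0$ in (1) gives (2). For (3), let $\eta'$ be the actual history with $F$ deleted. An admissible mark that shares a node with $F$ has that node as an anchor. The node is absent from the graph of $\eta'_t$, so the mark has intensity zero under $\eta'$. Now apply (1). ∎

A *test process* is a nonnegative adapted process $Z$ with $Z_0=1$ that has the following properties.

- It is absolutely continuous between updates and constant after some deterministic time.
- An update $(t,m)$ multiplies it by a predictable factor $\zeta(t,m)\le2$.
- Its drift $\dot Z_t+Z_{t-}\sum_m(\zeta(t,m)-1)\lambda(t,m)$ is nonpositive.

A measure $\mathbb Q$ on the underlying probability space is *tame* if $\mathbb Q[Z_\infty]\le1$ for every test process, where brackets denote integration. In Section A.4, tame measures will arise from prescribing certain mergers.

**Lemma A.1.** *There are $c_0,C_0>0$ such that, for every tame $\mathbb Q$ and every measurable $f:\mathbb R_+\to[0,1]$ of bounded support,*
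$$\mathbb Q\Big[\exp\Big(c_0\int f\,dN_g\Big)\Big]\le\exp(C_0\|f\|_1).$$

*Proof.* Fix $\vartheta>1$ with $\vartheta\rho<1$. The Neumann series gives a nonnegative solution, of bounded support, to
$$\psi(u)=c_0f(u)+\vartheta\int_u^\infty h(t-u)\psi(t)\,dt.$$
It satisfies $\sup\psi\le c_0/(1-\vartheta\rho)$ and $\|\psi\|_1\le c_0\|f\|_1/(1-\vartheta\rho)$. Choose $c_0$ so small that $e^y\le\min\{2,1+\vartheta y\}$ for $0\le y\le Wc_0/(1-\vartheta\rho)$. By (2),
$$Z_t=\exp\Big(\int_{u\le t}w(m)\psi(u)\,N(du,dm)-\vartheta\int_0^t\psi(u)\bar\lambda(u)\,du\Big)$$
is a test process. Substituting the definition of $\bar\lambda$ gives
$$\log Z_\infty=c_0\int w(m)f(u)\,N(du,dm)-\vartheta\mu\|\psi\|_1.$$
The claim follows because $w\ge1$. ∎

Define the *load* $Y(a)=\int_{[0,a]}(1+a-u)^{-p}N_g(du)$. For a finite set $P$ of nonnegative integers, the function $u\mapsto\sum_{a\in P,\,a\ge u}(1+a-u)^{-p}$ is at most $\sum_{k\ge1}k^{-p}$ and has integral at most $|P|/(p-1)$. Lemma A.1 therefore gives $c_1,C_1>0$ such that, for every tame $\mathbb Q$,
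$$\mathbb Q\Big[\exp\Big(c_1\sum_{a\in P}Y(a)\Big)\Big]\le e^{C_1|P|}.\tag{5}$$

### A.2 Cutting time at quiet periods

Set $K=2(C_1+1)/c_1$ and $C_2=AW\max\{2^p/(p-1),\,2\cdot3^p\}$. Let $\varepsilon\in(0,1)$, to be fixed in Section A.4. Choose an integer $r\ge1$ with $C_2K(1+r)^{1-p}\le\varepsilon$, and let $R=Jr$ for an integer $J\ge2$.

For $j\ge1$, divide the *block* $((j-1)R,jR]$ into $J$ *strips* $(a,a+r]$. A strip is *light* if $Y(a)\le K$. It is *quiet* if it is light and contains no update. Let $t_j$ be the right end of the first quiet strip in block $j$. If there is none, call the block *busy* and put $t_j=jR$. Put $t_0=0$.

The $t_j$ are increasing stopping times. *Cell* $j$ is the interval $(t_{j-1},t_j]$, which lies in $((j-2)R,jR]$. Define
$$z_j=1+\frac{N_g((t_{j-1},t_j])}{R},\qquad \xi_j=\varepsilon+C_2Y(jR)\,\mathbf 1\{\text{block }j\text{ is busy}\}.$$
Both are known at time $t_j$.

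**Lemma A.2.** *There is $C_3\ge1$, independent of $\varepsilon$, with the following property. If $J$ is large enough in terms of $\varepsilon$ and $r$, then for every tame $\mathbb Q$ and every finite set $U$ of cell indices,*
$$\mathbb Q\Big[\prod_{i\in U}e^{z_i}\frac{\xi_i}{\varepsilon}\Big]\le C_3^{|U|}.$$

*Proof.* Take $J$ so large that $R\ge3/c_0$. Apply Lemma A.1 to $3/(c_0R)$ times the indicator of $\bigcup_{i\in U}((i-2)R,iR]$, and apply (5) together with $y^3\le6c_1^{-3}e^{c_1y}$. For $U'\subseteq U$ we obtain
$$\mathbb Q\Big[\prod_{i\in U}e^{3z_i}\Big]\le C^{3|U|},\qquad \mathbb Q\Big[\prod_{i\in U'}Y(iR)^3\Big]\le C^{3|U'|},\tag{6}$$
with $C$ independent of $\varepsilon$, $r$ and $J$.

Next consider the $M=J|U'|$ strips in the blocks indexed by $U'$. By (5), the event that at least half of them are not light has measure at most $e^{C_1M-c_1KM/2}=e^{-M}$.

In a light strip $(a,a+r]$, the total intensity up to the first update is at most $\Lambda:=\mu+AWK$. Let $v(t)=1-\frac12e^{-\Lambda(a+r-t)}$ before that update, and $v(t)=1$ from then on. Its jump factor is at most $2$. Its drift is nonpositive because $\dot v=-\Lambda(1-v)$.

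Multiplying the factors $v(t)/v(a)$ over the light strips, each held constant outside its strip, gives a test process. In a busy block every light strip contains an update, so its factor ends at $(1-\frac12e^{-\Lambda r})^{-1}$. Hence, for large $J$ and all nonempty $U'$,
$$\mathbb Q(\text{all blocks in }U'\text{ are busy})\le e^{-M}+(1-\tfrac12e^{-\Lambda r})^{M/2}\le\varepsilon^{3|U'|}.\tag{7}$$

Expand $\prod_{i\in U}\xi_i/\varepsilon$ over subsets $U'$ and apply Hölder's inequality with (6) and (7). The quantity in the lemma is at most
$$\sum_{U'\subseteq U}(C_2/\varepsilon)^{|U'|}\,C^{|U|}\,C^{|U'|}\,\varepsilon^{|U'|}=\big(C(1+C_2C)\big)^{|U|}.\qquad∎$$

### A.3 The merger forest

At time $t$, link two cells if they contain updates, at times at most $t$, that share a node. The connected classes of the cells begun so far are called *clans*. Let $F_i$ be the clan of cell $i$ at time $t_i$, so that $i$ is its last cell. Let $\tau_i>t_i$ be the time of the first later update that shares a node with an update of $F_i$, or $\infty$ if there is none. Then $F_i$ remains a clan during $[t_i,\tau_i)$.

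If $\tau_i$ lies in cell $j$, call $i$ a *child* of $j$. Children of $j$ with the same value of $\tau_i$ form a *group* of $j$. Distinct clans have disjoint node sets, and an update has at most $B$ anchors. A group therefore has at most $B$ members.

Each clan at time $t_{j-1}$ equals $F_i$ for its last cell $i$. It follows that $F_j$ is the disjoint union of $\{j\}$ and the sets $F_i$ over the children $i$ of $j$. For $i<j$ define
$$n_i=\sum_{k\in F_i}z_k,\qquad \tilde n_{ij}=\sum_{k\in F_i}z_k\Big(\frac{j-i}{j-k}\Big)^s.$$
These are known at time $t_i$, and $1\le\tilde n_{ij}\le n_i$.

Let $H_{ij}$ be the total intensity of marks sharing a node with $F_i$, integrated over the times $t\le\tau_i$ in cell $j$.

**Lemma A.3.** *With $d=j-i$ and $C_R=2^{s+1}AWR^2$,*
$$H_{ij}\le\min\{\xi_i\,d^{-p},\ C_R\,\tilde n_{ij}\,d^{-s}\}.$$

*Proof.* For $t_i<t\le\tau_i$, bound (3) applies to the updates of $F_i$. Cell $k$ has at most $Rz_k$ updates. If $u$ is in cell $k$ and $t$ is in cell $j>k$, then $1+t-u\ge(j-k)/2$. Since cell $j$ has length at most $2R$, the second bound follows.

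For the first bound, put $b=0$ if block $i$ is busy and $b=r$ otherwise. Put $a=t_i-b$. Every update of $F_i$ occurs at a time $u\le a$, and
$$(1+t-u)^{-s}\le(1+t-a)^{-p}(1+a-u)^{-p}.$$
So the intensity is at most $AWY(a)(1+t-a)^{-p}$. The integral of $(1+t-a)^{-p}$ over cell $j$ is at most $(1+b)^{1-p}/(p-1)$ when $d\le2$, and at most $2R(dR/3)^{-p}$ when $d\ge3$. As $R\ge1+b$,
$$H_{ij}\le C_2Y(a)(1+b)^{1-p}d^{-p}\le\xi_id^{-p}.\qquad∎$$

### A.4 Large scores are unlikely

We take a weighted union bound over trees, in the spirit of the witness trees of Moser & Tardos (2010).

A *packet under $k$* is a nonempty set $S\subseteq\{1,\dots,k-1\}$ with $|S|\le B$, together with a *type* $q\in\{0,1,2,\dots\}$. Write $d_i=k-i$ for $i\in S$, $i_S=\min S$, and $d_S=k-i_S$. For $q\ge1$ we require $\log d_S\le q$. The *gain* of the packet is
$$G(S)=\begin{cases}(1+\kappa)\log d_S-\sum_{i\in S}\log d_i,&q=0,\\[2pt] s\log d_S-\sum_{i\in S}\log d_i-D\log(2q),&q\ge1,\end{cases}$$
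where $D$ is fixed below.

A *certificate* is a finite rooted tree on a set $U$ of positive integers, in which the immediate descendants of each vertex $k$ are partitioned into packets under $k$. It is a deterministic object. It is *valid* if the following hold.

- Each packet under $k$ is contained in a group of $k$.
- No two packets lie in the same group.
- Each packet under $k$ of type $q\ge1$ satisfies $\tilde n_{i_Sk}\le q$.

Its *score* is $\sum_{i\in U}z_i+\sum_SG(S)$. Let $X_j$ be the supremum of the scores of valid certificates rooted at $j$.

**Lemma A.4.** *The parameters $\varepsilon,r,J,D$ can be chosen so that $\mathbb E e^{X_j}\le4C_3$ for all $j$.*

*Proof.* Fix a certificate. An update *serves* a packet $S$ under $k$ if it occurs at time $\tau_{i_S}$, this time is in cell $k$, and either $q=0$ or $\tilde n_{i_Sk}\le q$. Whether a candidate update $(t,m)$ would serve $S$ is predictable. Let $\nu_S(t)$ be the intensity of updates that serve $S$ and no other packet.

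Put $b_S=\xi_{i_S}d_S^{-p}$ for type $0$, and $b_S=C_Rq\,d_S^{-s}$ for type $q\ge1$. This quantity is known at time $t_{i_S}$, up to which $\nu_S$ vanishes. By Lemma A.3, $\int\nu_S\le b_S$. Hence
$$M_S(t)=1-\frac1{b_S}\int_0^t\nu_S(u)\,du+\frac1{2b_S}\mathbf 1\{\text{an update serving only }S\text{ has occurred by }t\}$$
is nonnegative and adapted.

Let $Z$ be a test process. No two of the $M_S$ jump together. Since $\zeta\le2$, the drift of $Z\prod_SM_S$ is at most
$$(\text{drift of }Z)\prod_SM_S+Z\sum_S\Big(-\frac{\nu_S}{b_S}+\frac{2\nu_S}{2b_S}\Big)\prod_{S'\ne S}M_{S'}\le0.$$
The product is thus a nonnegative local supermartingale starting at $1$, and its final value has mean at most $1$.

If the certificate is valid, every packet is served by an update that serves no other, so $M_S(\infty)\ge(2b_S)^{-1}$. This shows that
$$d\mathbb Q=\mathbf 1_{\rm valid}\prod_S(2b_S)^{-1}\,d\mathbb P$$
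is tame. There are at most $|U|$ packets, the indices $i_S$ are distinct, and $\xi_i\ge\varepsilon$. Lemma A.2 therefore gives
$$\mathbb E[\mathbf 1_{\rm valid}\,e^{\rm score}]=\mathbb Q\Big[e^{\rm score}\prod_S2b_S\Big]\le(2C_3)^{|U|}\prod_S\omega(S),\tag{8}$$
where
$$\omega(S)=\prod_{i\in S}d_i^{-1}\times\begin{cases}\varepsilon\, d_S^{1+\kappa-p},&q=0,\\ C_R\,q\,(2q)^{-D},&q\ge1.\end{cases}$$

The sum of $\omega(S)$ over all packets under a given vertex is at most
$$\Sigma:=\varepsilon\sum_{d\ge1}d^{\kappa-p}(2+\log d)^{B-1}+C_R\sum_{q\ge1}q(2q)^{-D}(2+q)^B.$$
The first series converges because $p-\kappa>1$. Since $C_3$ does not depend on $\varepsilon$, we may choose $\varepsilon$, then $r$ and $J$, and finally $D$, so that $\Sigma\le(4C_3)^{-B}\log2$.

Let $\Theta_j$ be the sum of the right side of (8) over certificates rooted at $j$. If $\Theta_i\le4C_3$ for all $i<j$, decomposing at the root gives
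$$\Theta_j\le2C_3\prod_{S\text{ under }j}\Big(1+\omega(S)\prod_{i\in S}\Theta_i\Big)\le2C_3\exp\big(\Sigma(4C_3)^B\big)\le4C_3.$$
By induction, $\mathbb Ee^{X_j}\le\Theta_j\le4C_3$. ∎

### A.5 Large clans have large scores

This section is deterministic. For $y_1\ge\dots\ge y_b\ge0$, extended by zeros, and for $\theta\ge1$, put
$$[y]_\theta=y_1+\dots+y_k+(\theta-k)y_{k+1},\qquad k=\lfloor\theta\rfloor.$$

**Lemma A.5.** *(i) For any $\ell_1,\dots,\ell_b\ge0$ there is a nonempty $S\subseteq\{1,\dots,b\}$ with*
$$\sum_{i\in S}(y_i-\ell_i)+\theta\max_{i\in S}\ell_i\ge[y]_\theta.$$
*(ii) If $b\le B$, then $[y]_s\ge(\sum_iy_i^\Delta)^{1/\Delta}$.*

*Proof.* (i) If $b\le k$, take all indices. Otherwise put $\ell=\max_{i\le k}\ell_i$. The set $\{1,\dots,k\}$ gives at least $\sum_{i\le k}y_i+(\theta-k)\ell$, which suffices if $\ell\ge y_{k+1}$. The set $\{1,\dots,k+1\}$ gives at least
$$\sum_{i\le k+1}y_i-k\ell+(\theta-1)\max\{\ell,\ell_{k+1}\}\ge\sum_{i\le k+1}y_i-(k+1-\theta)\ell,$$
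which suffices if $\ell<y_{k+1}$.

(ii) Write $y$ as a nonnegative combination of vectors consisting of $v\le B$ ones followed by zeros. The left side is linear in this combination and the right side is a norm. It is therefore enough to check that $\min\{v,s\}\ge v^{1/\Delta}$. This holds because $\Delta\ge1$ and $B^{1/\Delta}\le s$. ∎

The next estimate is needed only when $\Delta=1$. For a child $i$ of $k$, write $d_i=k-i$, $\tilde n_i=\tilde n_{ik}$, and $e_i=\tilde n_i/(1+\log_2d_i)^2$.

**Lemma A.6.** *For every $j$, $\ \sum_{i\in F_j\setminus\{j\}}e_i\le7n_j$.*

*Proof.* Fix $k\in F_j$ and an integer $l\ge0$. The cells $i\in F_j$ with $k\in F_i$ form the path from $k$ to $j$ in the forest. Along this path, consider those $i\ne j$ with $2^l\le d_i<2^{l+1}$. The $v$th of them satisfies $i+d_i-k\ge v2^l$, so the coefficient of $z_k$ in $\tilde n_i$ is at most $\min\{1,4/v^2\}$. These coefficients sum to less than $4$. Hence the coefficient of $z_k$ in $\sum e_i$ is at most $4\sum_{l\ge0}(1+l)^{-2}<7$. ∎

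**Lemma A.7.** *There is $c_2>0$ such that $X_j\ge\frac12c_2n_j^\gamma$ for all $j$.*

*Proof.* For a large constant $y_0\ge1$, put
$$\delta=\frac{\kappa}{2B},\qquad c_2=\frac{\kappa}{4By_0},\qquad \phi(x)=\tfrac12x^\delta+c_2x^\gamma,\qquad \chi=\frac{c_2}{14}\mathbf 1\{\gamma=1\}.$$
The function $\phi$ is increasing, concave and subadditive. On $[1,\infty)$ it satisfies $\phi(x)\le x$ and $\phi'(x)\le1$.

Consider a group. Number its members $1,\dots,b$ so that their clan sizes $n_i$, now written $x_i$, satisfy $x_1\ge\dots\ge x_b\ge1$. Let $x=\sum x_i$, and let $\ell_i$ be the logarithm of the lag of member $i$. We claim that the group contains a packet $S$, with a type meeting the validity requirement, such that
$$\sum_{i\in S}\phi(x_i)+G(S)\ge\phi(x)-\chi\sum_{i=1}^be_i.\tag{9}$$

For $b=1$, type $0$ has gain $\kappa\ell_1\ge0$. For $b\ge2$, concavity and $x\le x_1+Bx_2$ give
$$x^\delta\le x_1^\delta+\tfrac\kappa2x_2^\delta,\qquad x^\gamma\le x_1^\gamma+Bx_2x_1^{\gamma-1}.\tag{10}$$

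*Case 1: $x_2\le y_0$ or $B(x_2/x_1)^{1-\gamma}\le\kappa$.* Apply Lemma A.5(i) with $y_i=\phi(x_i)$ and $\theta=1+\kappa$, and use type $0$. By (10), the left side of (9) is at least
$$\phi(x_1)+\kappa\phi(x_2)\ge\phi(x)+\tfrac\kappa4x_2^\delta+c_2x_2^\gamma\big(\kappa-B(x_2/x_1)^{1-\gamma}\big).$$
Under either hypothesis the last term is at least $-c_2By_0=-\kappa/4$, so (9) holds.

*Case 2: some $\ell_i\ge2Bx_2/\kappa^2$.* Since $\phi(x)\le\phi(x_1)+Bx_2$, it suffices to find a packet of type $0$ that contains member $1$ and has gain at least $Bx_2$. If $\ell_1\ge Bx_2/\kappa$, take $\{1\}$. Otherwise take $\{1,i\}$, whose gain is $\kappa\ell_i-\ell_1\ge Bx_2$.

*Case 3: neither of the above.* Apply Lemma A.5(i) with $y_i=\phi(x_i)$ and $\theta=s$, and apply Lemma A.5(ii) to the vector $(x_i^\gamma)$. Together with (10), they give a set $S$ with
$$\sum_{i\in S}(\phi(x_i)-\ell_i)+s\max_{i\in S}\ell_i\ge\tfrac12(x_1^\delta+x_2^\delta)+c_2x^\gamma\ge\phi(x)+\tfrac14x_2^\delta.$$
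Let $f$ be its member of largest lag, and use the type $q=\lceil\max\{\tilde n_f,\ell_f\}\rceil$. It remains to bound the penalty $D\log(2q)$. Below, $C$ depends only on $B$ and $s$.

- If $\gamma<1$, the failure of Cases 1 and 2 gives $\tilde n_f\le x_1=O(x_2)$ and $\ell_f=O(x_2)$. Thus $2q\le Cx_2$.
- If $\gamma=1$, the failure of Case 2 gives $2q\le Cx_2^2(1+e_f)\le Cx_2^4(1+e_f/x_2^2)$.

As $x_2>y_0$, in both situations
$$D\log(2q)\le D\log(Cx_2^4)+\mathbf 1\{\gamma=1\}\,De_f/y_0^2.$$
Choose $y_0\ge56BD/\kappa$ so large that $D\log(Cy^4)\le y^\delta/4$ for all $y\ge y_0$. Then $D/y_0^2\le c_2/14$, and (9) follows.

Now build a certificate recursively. In each group of $j$ choose the packet given by (9), and attach the certificates already built for its members. These lie in the disjoint sets $F_i$, so the result is a valid certificate. By induction, using (9), $z_j\ge\phi(z_j)$ and subadditivity, its score is at least
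$$\phi(n_j)-\chi\sum_{i\in F_j\setminus\{j\}}e_i.$$
By Lemma A.6, this is at least $\frac12c_2n_j^\gamma$. ∎

### A.6 Conclusion

*Proof of Theorem 4.1.* Lemmas A.4 and A.7 give $\mathbb P(n_i\ge y)\le4C_3\exp(-c_2y^\gamma/2)$.

Let $j=\lceil T/R\rceil+1\le3T$, so that $t_j\ge T$. Both endpoints of an edge belong to $V(m)$ for the update $m$ that created it. Hence all updates up to time $T$ that involve a given component lie in one clan at time $t_j$. This clan is $F_i$ for some $i\le j$, and it has at most $Rn_i$ updates. Therefore
$$L_T\le WR\max_{i\le j}n_i,$$
and a union bound gives the tail estimate. The almost sure statement follows from the Borel–Cantelli lemma along $T=2^k$ and the monotonicity of $L_T$. ∎

*Proof of Corollary 4.4.* Suppose the limit superior is finite for such an $s$. As $\alpha_w\le h$ is bounded, $\alpha_w(u)\le A(1+u)^{-s}$ for some $A$. Then (1) holds with the envelope $\min\{h(u),A(1+u)^{-s}\}$. Theorem 4.1 applies with $\Delta\le a$, a contradiction. ∎

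## Appendix B. Analysis of the examples

### B.1 Realization of circuits

*Proof of Lemma 3.2.* A mark of positive intensity is admissible: its nodes are new, each of its edges has a new endpoint, and its anchors are present. On the empty history only gates without inputs contribute, which gives the baseline bound.

Add an update $(u,m_0)$, with $u<t$, to an arbitrary history. It fires at most one gate $g$, and in that case $w(m_0)\ge k_g$. The weighted intensities belonging to a gate $g'$ fed by $g$ change in total by at most $2w_{g'}r_{g'}\mathbf 1_{I_{g'}}(t)$. By (4), these changes sum to at most $\frac12w(m_0)h(t-u)$.

For all other gates, the only possible effect is that pool paths become unusable. At most $|V(m_0)|\le2w(m_0)$ paths are affected. A path of a gate $g'$ with $t\in I_{g'}$ accounts for at most
$$w_{g'}r_{g'}/P_{g'}\le\tfrac14h(\sup I_{g'})\le\tfrac14h(t-u).$$
Adding the two contributions gives $\alpha_w\le h$, and hence (1). Also $\|h\|_1=A/(s-1)<1$.

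In the process itself, no node in the pool of $g$ is present before $g$ first fires. Availability of its inputs is settled before $I_g$ begins. The first firing therefore has intensity $r_g$ on $I_g$ if the inputs are available, and zero otherwise. The same intensities arise from independent Poisson clocks, one for each gate. Since they determine the law of the first firings, the last assertion follows. ∎

### B.2 The matching lower bound

Hierarchies with doubly exponential scales, and exponents that are ratios of logarithms, also occur in Biskup's (2004) study of graph distances.

*Proof of Theorem 4.2.* Suppose first that $B>s$, and use Example 1. The weighted baseline equals $\mu$. A level-$j$ gate feeds at most one gate, which has weight $B+2$, at lags at most $(B+1)R_j$. The choice of $a$ therefore gives (4).

Call a $j$-slot *successful* if a level-$j$ gate in it fires. In the description given by Lemma 3.2, this depends only on gates of level at most $j$ in that slot. Different $j$-slots are thus independent.

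We show by induction that each slot is successful with probability at least $\pi_0$. This holds for $j=0$. If it holds for $j$, the gate of a $j$-frame fires with probability at least
$$\pi_0^B\big(1-e^{-aR_j^{1-s}}\big)\ge\pi_0^B(1-e^{-a})R_j^{1-s}.$$
A $(j+1)$-slot contains at least $\Gamma R_j^{s-1}$ independent frames. It fails with probability at most $e^{-\mu/2}=1-\pi_0$, as required.

By a second induction, a node created by a level-$j$ gate belongs to a connected set of at least $B^j$ nodes born in its $j$-slot. Indeed, its $B$ anchors come from disjoint $(j-1)$-slots.

The first $j$ of the $j$-slots all fail with probability at most $(1-\pi_0)^j$, which is summable. So almost surely $L_{jR_j}\ge B^j$ for all large $j$. From $R_{j+1}\le(B+1)(\Gamma+1)R_j^s$ we get $\log(jR_j)\le Cs^j$ for some $C$. For large $T$, choose $j$ with $Cs^j\le\log T<Cs^{j+1}$. Then
$$L_T\ge B^j\ge B^{-1}(C^{-1}\log T)^{\log B/\log s}.$$

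If $B\le s$, use Example 2. Each gate feeds one gate, of weight $3$, at lags at most $2$, so (4) holds. Consider the event that $g_i$ and $g'_{i+1},\dots,g'_{i+n-1}$ are enabled while $g_{i+1},\dots,g_{i+n-1}$ are not. It has probability at least $e^{-Cn}$ for some $C$, and it produces a path with $n$ nodes.

Take $n=\lfloor\log T/(2C)\rfloor$. There are $\lfloor T/n\rfloor$ independent trials before time $T$, each with success probability at least $T^{-1/2}$. The probability that all fail is summable over integer $T$, and the Borel–Cantelli lemma completes the proof. ∎

### B.3 Inverse-square memory

*Proof of Proposition 4.3.* Use Example 3. To check (4) for $g_i$, let $t\in[j+1,j+2)$. If $j>i$, it suffices that $16\beta(j-i)^{-2}\le kA(j-i+3)^{-2}$. If $j=i$, it suffices that $16\beta\sum_{d\ge1}d^{-2}\le kA/9$. Both follow from $kA\ge256\beta$.

The representative of $\{g_i\}$ does not change after time $i+1$. By Lemma 3.2, the network contains a copy of the following independent percolation on $\{0,1,\dots\}$, with each bond replaced by a path of length two. Sites are open with probability $1-e^{-\beta}$, and the bond $\{i,j\}$ is open with probability $1-e^{-\beta/(j-i)^2}$. For integer $T$, the part inside $[0,T)$ is present by time $T+1$.

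We finish with the renormalization of Duminil-Copin et al. (2024), written out because we need closed sites and a half-line. Put
$$M_n=2^{n+5},\qquad K_0=1,\quad K_{n+1}=M_nK_n,\qquad \delta_0=0,\quad \delta_{n+1}=\delta_n+4/M_n,$$
so that $\delta_n\le1/4$. An *$n$-box* is an interval $[iK_n,(i+2)K_n)$, made of two *segments* of length $K_n$. It is *good* if the percolation restricted to it has a cluster that misses at most $\delta_nK_n$ of its sites. The large clusters of consecutive good boxes intersect. Let $u_n$ be the probability that an $n$-box is bad.

An $(n+1)$-box is good if all the $n$-boxes in it are good. It contains two disjoint bad $n$-boxes with probability at most $2M_n^2u_n^2$. In the remaining case, some $n$-box is bad and all those disjoint from it are good. Let $v$ be the number of segments on the shorter side of that box.

If $v\le1$, the cluster on the longer side misses at most $\delta_nK_{n+1}+4K_n$ sites, so the $(n+1)$-box is good. If $v\ge2$, the same bound holds for the union of the clusters on the two sides. It is then enough that they be joined.

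Each of these two clusters has at least $3K_n/4$ sites in every segment on its side. Bonds between them lie in no $n$-box, so they are independent of the configuration inside the $n$-boxes. Conditionally on that configuration, they are all closed with probability at most
$$\exp\Big(-\frac{9\beta}{16}\sum_{a,b=1}^v(a+b+2)^{-2}\Big)\le v^{-c\beta},$$
for an absolute constant $c>0$. Each value of $v$ corresponds to at most two positions. For large $\beta$ we have $2\sum_{v\ge2}v^{-c\beta}\le1/16$, and hence
$$u_{n+1}\le u_n/16+2M_n^2u_n^2.$$

For large $\beta$ we also have $u_0\le3e^{-\beta}\le1/(32M_0^2)$. Induction gives $u_n\le8^{-n}u_0$, so $\sum_nM_nu_n<\infty$. Almost surely, for all large $n$, every $n$-box in $[0,2K_{n+1})$ is good. For integers $2K_n\le T<2K_{n+1}$, the interval $[0,T)$ then contains a cluster of at least $\frac34K_n\lfloor T/K_n\rfloor\ge T/2$ sites. Thus $L_{T+1}\ge T/2$ for all large integers $T$. ∎
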